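# The Exact Price of Stopping Gradient Flow at the First Minimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Ali, Kolter and Tibshirani (2019) showed that gradient flow for least squares, stopped at the best time, has at most 1.22 times the Bayes risk of optimally tuned ridge regression. We determine how far this guarantee extends to the rule that stops as soon as the risk ceases to fall. Under a spherical prior, the worst-case relative risk of this rule is exactly $9/8$, for both estimation and prediction. If the signal strength varies by a factor $\kappa$ across the principal components, the worst case for estimation and in-sample prediction is exactly $(2+\sqrt\kappa)^2/(4+4\sqrt\kappa)$. The same number is the greatest possible depth of an epoch-wise double descent, however ill-conditioned the features are. For out-of-sample prediction, the worst case jumps from $9/8$ to infinity once the prior may have condition number above 1. Finally, we apply the rule to the realized error, and find the order of the effective dimension needed for the $9/8$ guarantee to survive.

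## 1 INTRODUCTION

Early stopping is attractive because it regularizes and saves computation at once. For least squares, Ali et al. (2019) showed that it also costs little accuracy. At time $t$, the estimation risk of gradient flow is at most 1.69 times that of ridge regression with penalty $1/t$. Under a spherical prior and optimal tuning, the factor drops to 1.22, for any feature matrix.

Optimal tuning refers to the global minimum of the risk curve. In practice, one follows the curve and halts when it stops improving (Prechelt, 1998). For ridge under a spherical prior, this finds the global minimum. For gradient flow it need not, because the risk can fall, rise and fall again. In this paper, we compute how much can be lost by halting at the first minimum.

**Summary of Contributions.** Let
$$C_\kappa=\frac{(2+\sqrt\kappa)^2}{4(1+\sqrt\kappa)},\qquad\text{so that } C_1=9/8 .$$

- We construct problems in which the first minimum of the gradient flow risk is arbitrarily close to $C_\kappa$ times the optimal ridge risk, where $\kappa$ measures how uneven the signal is. We prove that no such problem is worse.
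- We prove that $C_\kappa$ is also the largest factor by which the risk can fall after it has once stopped falling. The factor is $9/8$ for every signal whose coefficients decay along the spectrum.
- For out-of-sample prediction, we show that no finite constant covers all priors with a given condition number above 1.
- For stopping on the realized error, we prove a bound of $9/8+O(N^\theta/\sqrt d)$, where $N$ is a signal-to-noise ratio and $d$ an effective dimension. The exponent $\theta$ is $0$ for estimation, $1/2$ for in-sample prediction and $1$ for out-of-sample prediction. Examples show that neither $9/8$ nor the exponents can be lowered.

**Related Work.** The closest results are Theorem 3 of Ali et al. (2019) and Lemma 2 of Sheng and Ali (2022). The latter lowers 1.2147 to 1.0786 by optimizing the time at which gradient flow is compared with ridge, a freedom that we also use. Both concern the global minimum under a spherical prior, and our examples show that 1.0786 fails at the first minimum. Wu et al. (2025) allow anisotropic signals in a sub-Gaussian random design, with an unspecified constant and a stopping time matched to the ridge penalty. Shen et al. (2022) and Sonthalia et al. (2024) study the location of the optimal time.

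Epoch-wise double descent was observed in neural networks by Nakkiran et al. (2020). Heckel and Yilmaz (2021) explained it in linear regression as a superposition of bias-variance curves on different time scales; see also Pezeshki et al. (2022) and Bodin and Macris (2022). Our examples use this mechanism. What we add is the extremal configuration and a matching bound for every design. We know of no earlier sharp bound on the depth of a second descent.

Raskutti et al. (2014) use rules that halt at the first increase of an error curve as benchmarks in simulations. Patil et al. (2024) show that leave-one-out cross-validation tracks the realized prediction error of gradient descent in high dimensions. Our analysis of that error uses the ordered process technique of Kneip (1994) and Cao and Golubev (2006).

**Outline.** Section 2 sets up the problem. Section 3 proves the upper bounds, and Section 4 gives the examples that match them. Section 5 treats the realized error, with proofs in the supplement. Section 6 discusses what remains open.

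## 2 PRELIMINARIES

### 2.1 Estimators and Risk

Fix $X\in\mathbb R^{n\times p}$ and put $\hat\Sigma=X^TX/n$. Given $\beta_0$, the response $y$ has mean $X\beta_0$ and covariance $\sigma^2I$. Let $\Pi=\mathbb E(\beta_0\beta_0^T)$. The prior may be a point mass, so fixed signals are included. The two estimators are
$$\hat\beta^{\rm gf}(t)=\hat\Sigma^+(I-e^{-t\hat\Sigma})X^Ty/n,\qquad \hat\beta^{\rm ridge}(\lambda)=(\hat\Sigma+\lambda I)^{-1}X^Ty/n .$$

For a nonzero $\Sigma\succeq0$, the risk of $\hat\beta$ is $\mathbb E(\hat\beta-\beta_0)^T\Sigma(\hat\beta-\beta_0)$. This is estimation risk when $\Sigma=I$, in-sample prediction risk when $\Sigma=\hat\Sigma$, and out-of-sample prediction risk when $\Sigma$ is the covariance of a test point. Write $R(t)$ and $R^{\rm ridge}(\lambda)$ for the two risk curves. The bias-variance decomposition gives
$$R(t)={\rm tr}\big[\Sigma e^{-t\hat\Sigma}\Pi e^{-t\hat\Sigma}\big]+\frac{\sigma^2}{n}{\rm tr}\big[\Sigma\hat\Sigma^+(I-e^{-t\hat\Sigma})^2\big].\tag{1}$$
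For ridge, replace $e^{-t\hat\Sigma}$ by $\lambda(\hat\Sigma+\lambda I)^{-1}$.

### 2.2 Spectral Form

Call a problem *aligned* if $\Sigma$ or $\Pi$ commutes with $\hat\Sigma$. This covers estimation and in-sample risk for every signal, and out-of-sample risk under a spherical prior. These are the settings of the relative risk bounds in Ali et al. (2019).

In an aligned problem, choose orthonormal eigenvectors $v_i$ of $\hat\Sigma$, with eigenvalues $s_i$, that also diagonalize the commuting matrix. Set
$$\alpha_i=\frac{n}{\sigma^2}v_i^T\Pi v_i,\qquad w_i=\frac{\sigma^2}{n}v_i^T\Sigma v_i .$$
Then $R=\sum_iw_if_i$ and $R^{\rm ridge}=\sum_iw_if_i^{\rm ridge}$, where, dropping the index,
$$f(t)=\alpha e^{-2ts}+\frac{(1-e^{-ts})^2}{s},\qquad f^{\rm ridge}(\lambda)=\frac{\alpha\lambda^2+s}{(s+\lambda)^2}.$$

Put $\rho=\alpha s$, $f^*=\alpha/(1+\rho)$ and $u(t)=(1+\rho)e^{-ts}$. Then $f'=2e^{-ts}(1-u)$. For $\rho>0$, completing the square gives
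$$\frac{f}{f^*}=1+\frac{(1-u)^2}{\rho},\qquad \frac{f'}{f^*}=\frac{2u(1-u)}{\alpha}.\tag{2}$$
Thus a direction is underfit while $u>1$, and overfit afterwards.

The value $f^*$ is the least risk of any linear shrinkage in that direction. Hence $R^*=\sum_iw_if_i^*$ lies below both risk curves. When all $\alpha_i$ equal $\alpha$, as under a spherical prior, $R^*=R^{\rm ridge}(1/\alpha)$. Directions with $s=0$ have $f\equiv f^{\rm ridge}\equiv f^*$ and satisfy every termwise bound below trivially.

### 2.3 The Stopping Rule

For a smooth curve $F$, define
$$\tau(F)=\inf\{t\ge0:F'(t)\ge0\},$$
with $\inf\emptyset=\infty$ and $F(\infty)$ understood as a limit. The curve decreases on $[0,\tau]$, and $F'(\tau)\ge0$ if $\tau$ is finite. A rule that waits longer and returns the best point seen does at least as well, so our upper bounds also apply to it.

## 3 RELATIVE RISK BOUNDS

Throughout this section, $\kappa\ge1$ and
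$$\nu=\frac1{1+\sqrt\kappa},\qquad T=\nu\kappa,\qquad\text{so that}\quad C_\kappa=1+\frac T4=1+\frac{(1-\nu)^2}{4\nu}.$$

### 3.1 Scalar Inequalities

Where $R'\ge0$, we may add a nonnegative multiple of $R'$ to $R$ before bounding it. The following lemma lets us choose one multiple that works in every direction.

**Lemma 1.** *Let $\alpha,s>0$ and $t,\mu\ge0$, and evaluate $u,f,f'$ at $t$.*

*(a) If $u\ge1$ and $t+2\mu\ge\nu\alpha$, then $f+\mu f'\le C_\kappa f^*$.*

*(b) We always have $f'\le f^*/(2\alpha)$.*

*(c) If $u\le1$ and $t\le5\alpha/4$, then $f\le(1+t/(4\alpha))f^*$.*

*Proof.* (a) Since $u(1+ts)\le1+\rho$, we have $(u-1)/\rho\le1-ut/\alpha$. By (2),
$$\frac{f+\mu f'}{f^*}-1=(u-1)\Big(\frac{u-1}{\rho}-\frac{2\mu u}{\alpha}\Big)\le(u-1)(1-\nu u)\le\frac{(1-\nu)^2}{4\nu}.$$

(b) Use $u(1-u)\le1/4$ in (2).

(c) Let $x=ts$. As $\rho\ge4x/5$, we have $0\le1-u\le v(x)$, where $v(x)=1-(1+4x/5)e^{-x}$. It suffices to show $v(x)^2\le x/4$, since $x/\rho=t/\alpha$. Note that $v'(x)=(1+4x)e^{-x}/5$. For $x\le3$, Cauchy-Schwarz gives
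$$v(x)^2\le x\int_0^3(v')^2=x\,\frac{13-229e^{-6}}{50}\le\frac x4 .$$
For $x\ge3$, we have $2xv'(x)\le15.6e^{-3}<1-3.4e^{-3}\le v(x)$, so $v(x)^2/x$ decreases there. ∎

The next lemma is a variant of Lemma 7 in Ali et al. (2019), with a different calibration.

**Lemma 2.** *For all $\lambda>0$, $f(4/(7\lambda))\le\frac{21}{16}f^{\rm ridge}(\lambda)$.*

*Proof.* Put $z=4s/(7\lambda)$. Since $(8/7)^2<21/16$, it suffices to bound the square roots of the bias ratio and the variance ratio by $8/7$. The first is $(1+7z/4)e^{-z}\le\frac74e^{-3/7}<\frac87$.

The bound on the second is equivalent to $(4-z)e^z\le4+7z$. For $z\le5/2$, this follows from
$$(4-z)e^z=\sum_{k\ge0}(4-k)z^k/k!\le4+3z+z^2+z^3/6.$$
For $z\ge5/2$, use $(4-z)e^z\le e^3<21.5$. ∎

### 3.2 Risk Relative to Ridge

**Theorem 1.** *Consider an aligned problem with all $\alpha_i\in[a,\kappa a]$ for some $a>0$. Then*
$$R(\tau(R))\le C_\kappa\inf_{\lambda>0}R^{\rm ridge}(\lambda).$$

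*Proof.* Replacing $(t,s_i,\alpha_i,\lambda)$ by $(t/a,as_i,\alpha_i/a,a\lambda)$, we may take $a=1$. Let $\tau=\tau(R)$ and $\mu(t)=\max(T-t,0)/2$. We have
$$f_i(t)+\mu(t)f_i'(t)\le C_\kappa f_i^*\quad\text{if } u_i(t)\ge1\ \text{ or }\ t\le\min(T,5/4).\tag{3}$$
For $u_i\ge1$ this is Lemma 1(a), because $t+2\mu\ge T\ge\nu\alpha_i$. Otherwise, parts (b) and (c) bound the left side by $(1+t/4+(T-t)/4)f_i^*$.

Suppose $T\le5/4$, and take $t=\min(\tau,T)$. Then $\mu(t)R'(t)\ge0$, so summing (3) gives $R(\tau)\le R(t)\le C_\kappa R^*$.

Now suppose $T>5/4$, so that $C_\kappa>21/16$. Fix $\lambda$ and put $t_\lambda=4/(7\lambda)$. If $\tau\ge t_\lambda$, then $R(\tau)\le R(t_\lambda)$, and Lemma 2 finishes the proof.

Otherwise take $t=\tau<t_\lambda$. A direction not covered by (3) has $u_i(t)<1$ and $t>5/4$, so its risk increases on $[t,t_\lambda]$. Lemmas 2 and 1(b) then give
$$f_i(t)+\mu(t)f_i'(t)\le\frac{21}{16}f_i^{\rm ridge}(\lambda)+\frac{T-5/4}{4}f_i^*\le C_\kappa f_i^{\rm ridge}(\lambda).$$
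Sum over all directions, and use $R'(\tau)\ge0$. ∎

### 3.3 Depth of a Second Descent

To compare gradient flow with its own future, a one-sided condition on the signal is enough.

**Theorem 2.** *Consider an aligned problem in which $\alpha_i\le\kappa\alpha_j$ whenever $0<s_i<s_j$. If $R'(t)\ge0$, then*
$$R(t)\le C_\kappa R(t')\qquad\text{for all }t'\ge t .$$
*In particular, $R(\tau(R))\le C_\kappa\inf_tR(t)$.*

*Proof.* Let $h_i=\int_0^{t'-t}e^{-xs_i}dx$, which is nonincreasing in $s_i$. The function $e^{ts_i}f_i'(t)=2(1-u_i(t))$ increases in $t$, so
$$f_i(t)+h_if_i'(t)\le f_i(t').\tag{4}$$
Let $\mu$ be the largest value of $\min(h_i,\nu\alpha_i/2)$ over the directions with $u_i(t)>1$, or $0$ if there are none. We claim that $f_j(t)+\mu f_j'(t)\le C_\kappa f_j(t')$ for every $j$. Summing this proves the theorem.

If $u_j(t)>1$, then $f_j'(t)<0$, and either $\mu\ge h_j$ or $2\mu\ge\nu\alpha_j$. The claim follows from (4) or Lemma 1(a), respectively.

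If $u_j(t)\le1$, then $f_j'(t)\ge0$, and (4) gives the claim when $\mu\le h_j$. When $\mu>h_j$, the direction $i$ attaining $\mu$ has $h_i>h_j$, and hence $s_i<s_j$. Therefore $0<2\mu\le\nu\alpha_i\le T\alpha_j$. Lemma 1(b) gives $\mu f_j'(t)\le Tf_j^*/4$. Since $f_j(t)$ and $f_j^*$ are both at most $f_j(t')$, the claim follows. ∎

**Remark 1.** The condition holds with $\kappa=1$ for a spherical prior, and for any fixed signal whose coefficients $|v_i^T\beta_0|$ are nondecreasing in $s_i$. In these cases, all later descents together remove at most one ninth of the risk. For a second descent to halve the risk, we need $C_\kappa\ge2$. Some direction must then have a squared signal more than 23 times that of a direction with a larger eigenvalue.

## 4 LOWER BOUNDS

### 4.1 The Constant Is Exact

**Theorem 3.** *Fix $\kappa\ge1$ and $\epsilon>0$, and take either $\Sigma=I$ or $\Sigma=\hat\Sigma$. There is a problem with two distinct eigenvalues and all $\alpha_i\in\{1,\kappa\}$ such that*
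$$R(\tau(R))\ge(C_\kappa-\epsilon)\max\Big\{\inf_tR(t),\ \inf_\lambda R^{\rm ridge}(\lambda)\Big\}.$$
*For $\kappa=1$, the prior can be taken spherical.*

*Proof.* Use a fast block with $\alpha=1$ and a large eigenvalue $S$. Use a slow block with $\alpha=\kappa$ and eigenvalue $1/(2\sqrt\kappa)$, so that its $\rho$ equals $\sqrt\kappa/2$. Write $u_1,u_2$ for the functions $u$ of the fast and slow blocks.

Let $q$ be the slow block's share of $R^*$. As the two multiplicities vary, $q$ ranges over a dense subset of $(0,1)$. We choose them so that
$$q<q_*:=\frac{\sqrt\kappa}{2+2\sqrt\kappa},\qquad q\to q_*\ \text{ as } S\to\infty .$$

At $t_S=\log(2+2S)/S$, we have $u_1=1/2$. By (2) and $u_2\le1+\rho$,
$$\frac{R'(t_S)}{2R^*}\ge\frac{1-q}{4}-q\,\frac{\rho(1+\rho)}{\kappa}=\frac14\Big(1-\frac q{q_*}\Big)>0 .$$
Hence $\tau(R)<t_S$. Since $t_S\to0$, we have $u_2\to1+\rho$ uniformly on $[0,t_S]$. Thus
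$$\min_{t\le t_S}\frac{R(t)}{R^*}\ge1+q_*\rho-o(1)=C_\kappa-o(1).$$

Both infima in the theorem are $(1+o(1))R^*$. For gradient flow, take the fixed time at which $u_2=1$. For large $S$, the fast block then has $u_1\le1$, and so $f/f^*\le1+1/S$. For ridge, take $\lambda=1/\kappa$. This is optimal for the slow block, and the fast block has
$$\frac{f^{\rm ridge}}{f^*}=\frac{(\lambda^2+S)(1+S)}{(S+\lambda)^2}\to1.\qquad∎$$

**Remark 2.** Extreme designs are not needed to see the effect. Take in-sample risk with $p=2$, $\alpha_1=\alpha_2=1$, and eigenvalues $100$ and $1/2$. Then $t_S\approx0.0531$, $u_2(t_S)\approx1.4607$ and $q\approx0.2519$. Substituting in (2) gives $R'(t_S)>0$ and $R(\tau(R))>1.10R^*$, whereas $\inf_tR(t)<1.008R^*$.

### 4.2 Nearly Spherical Priors

Under a spherical prior, the bound $9/8$ holds for every test covariance. It does not survive small perturbations of the prior.

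**Theorem 4.** *Fix $\kappa>1$ and $M>0$. There is a problem with $p=2$, $\Sigma\succ0$ and $\Pi$ of condition number $\kappa$ in which $R(\tau(R))$ exceeds $M$ times both $\inf_tR(t)$ and $\inf_\lambda R^{\rm ridge}(\lambda)$.*

*Proof.* Let $\Pi$ have unit diagonal and off-diagonal entry $\delta=(\kappa-1)/(\kappa+1)$. Let $\hat\Sigma=hD$, where $D={\rm diag}(1,b)$ and $b$ is so large that $\delta^2(1+b)^2>4b$. Then $D\Pi+\Pi D$ has negative determinant, so some $\Sigma\succ0$ satisfies ${\rm tr}[\Sigma(D\Pi+\Pi D)]<0$.

The variance term in (1) has derivative zero at $t=0$, so $R'(0)>0$. Hence $R(\tau(R))=R(0)={\rm tr}(\Sigma\Pi)$ for every $h$. Both infima are at most the risk of least squares, which is $O(1/h)$. Let $h\to\infty$. ∎

## 5 STOPPING ON THE REALIZED ERROR

### 5.1 Finite-Sample Bounds

A large validation set reveals the error of the fitted model, rather than its average over training sets. We therefore apply the rule to
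$$L(t)=(\hat\beta^{\rm gf}(t)-\beta_0)^T\Sigma(\hat\beta^{\rm gf}(t)-\beta_0).$$
In this section, $\beta_0\sim \mathcal N(0,(\alpha\sigma^2/n)I)$, and the noise is Gaussian and independent of $\beta_0$. With $\|\cdot\|$ the operator norm on matrices, define
$$G=\frac{\alpha\sigma^2}{n}(I+\alpha\hat\Sigma)^{-1/2}\Sigma(I+\alpha\hat\Sigma)^{-1/2},\qquad d=\frac{{\rm tr}\,G}{\|G\|},\qquad N=1+\alpha\|\hat\Sigma\| .$$
The optimal ridge risk is $R^*={\rm tr}\,G$. We study the relative risk
$$Q=\mathbb E\,L(\tau(L))/R^*.$$
Below, $C$ denotes a universal constant, as do the constants implied by $\lesssim$, $\gtrsim$ and $\asymp$.

**Theorem 5.** *For every $X$,*
$$Q\le\frac98+\frac{CN^\theta}{\sqrt d},$$
*with $\theta=0$ if $\Sigma=I$, with $\theta=1/2$ if $\Sigma$ commutes with $\hat\Sigma$, and with $\theta=1$ for arbitrary $\Sigma$.*

For estimation, $Q$ is thus bounded by a universal constant. The next result shows that the other two cases really are different.

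**Theorem 6.** *(a) For each $\epsilon>0$, and for either $\Sigma=I$ or $\Sigma=\hat\Sigma$, there are problems with $N$ fixed, $d\to\infty$ and $\liminf Q\ge9/8-\epsilon$.*

*(b) For all integers $m\ge1$ and all $N\ge Cm$, there is a problem with $\Sigma=\hat\Sigma$, $d\asymp m$ and $Q\gtrsim\sqrt{N/d}$. On this problem, the same rule applied to the realized error of $\hat\beta^{\rm ridge}(1/t)$ has risk $\lesssim R^*$.*

*(c) For all integers $m\ge1$ and all $N\ge C\sqrt m$, there is a problem with $d\asymp m$ and $Q\gtrsim N/\sqrt d$.*

**Remark 3.** The guarantee $9/8+o(1)$ holds for in-sample prediction when $d\gg N$, and for out-of-sample prediction when $d\gg N^2$. No constant bound holds when $d\ll N$ or $d\ll N^2$, respectively. Part (b) also shows that the constant-factor comparison with ridge can fail when both paths are tuned by the same data-dependent rule.

### 5.2 Marchenko-Pastur Asymptotics

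Let $X=Z\Sigma^{1/2}$, where $Z$ is the $n\times p$ corner of an i.i.d. array with mean 0, variance 1 and finite fourth moment. Let $p/n\to\gamma\in(0,\infty)$ and $\alpha\to\alpha_0\in(0,\infty)$. We compute $Q$ conditionally on $X$.

**Corollary 1.** *If $\|\Sigma\|$ and $p/{\rm tr}\,\Sigma$ are bounded, then $\limsup Q\le9/8$ almost surely. For every $\gamma$, $\alpha_0$ and $\epsilon>0$, some such sequence of covariances has $\liminf Q\ge9/8-\epsilon$ almost surely.*

## 6 DISCUSSION

Under a spherical prior, halting at the first minimum of the risk costs at most a factor $9/8$ relative to optimal ridge, and this constant is exact. In aligned problems, widely separated eigenvalues can create a second descent, but a deep one also requires a signal that favors the weak directions.

All our results are in continuous time, and we have not found the exact constant for a positive step size. Section 5 assumes Gaussian signal and noise, and does not model the error of a finite validation set. We have shown that the correction in Theorem 5 has the right order when it is large. Its exact order when it is small remains open.

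## Supplementary Material

Throughout, we rescale so that $\alpha=1$, and work in an eigenbasis of $\hat\Sigma$.

### S.1 A Lemma on Ordered Processes

Call a continuous path $c:[0,1/2]\to\mathbb R^m$ *ordered* if each coordinate keeps its sign and has nonincreasing absolute value. The following is a form of the ordered process bound of Kneip (1994) and Cao and Golubev (2006). We include a proof.

**Lemma S.1.** *Let $H$ map $\mathbb R^m$ linearly to random variables, with $\|H(c)\|_{L^4}\le3\|c\|_2$. For any ordered path $c$, random time $\zeta\in[0,1/2]$ and event $A$,*
$$\mathbb E\big[|H(c(\zeta))|1_A\big]\lesssim\big(\mathbb E\big[\|c(\zeta)\|_2^21_A\big]\big)^{1/2}.$$

*Proof.* Extend the path by the segment from $c(1/2)$ to $0$. If $\tilde c$ comes after $c$ on the path, then $\langle\tilde c,c-\tilde c\rangle\ge0$, so
$$\|c-\tilde c\|_2^2\le\|c\|_2^2-\|\tilde c\|_2^2.$$
We may therefore parametrize the path by $v=\|c\|_2^2$. The process $F(v)=H(c)$ is continuous, with $F(0)=0$ and $\|F(v)-F(v')\|_{L^4}\le3|v-v'|^{1/2}$. Dyadic chaining gives, for any $b$,
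$$\Big\|\sup_{v\le b}|F(v)|\Big\|_{L^4}\le3\sqrt b\sum_{j\ge0}2^{j/4}2^{-j/2}\lesssim\sqrt b .$$

Let $V=\|c(\zeta)\|_2^21_A$ and $b=\mathbb EV$. The event $\{4^{j-1}b<V\le4^jb\}$ has probability at most $4^{1-j}$. By Hölder's inequality,
$$\mathbb E|F(V)|\lesssim\sqrt b\Big(1+\sum_{j\ge1}2^j4^{3(1-j)/4}\Big)\lesssim\sqrt b.\qquad∎$$

The moment condition holds for linear forms in a standard normal vector. It also holds for centered quadratic forms, with the Frobenius norm, because their fourth moment is at most $60\|c\|_F^4$.

### S.2 Proof of Theorem 5

**Representation.** Scale $\Sigma$ so that $\|G\|=1$ and $R^*=d\ge1$. Let $g$ collect the standardized least squares coordinates, using auxiliary normals where $s_i=0$. Let $\tilde g$ collect the standardized errors of the posterior mean $\hat\beta^{\rm ridge}(1)$. Then $g$ and $\tilde g$ are independent standard normal vectors. Subtracting the ridge estimate from the gradient flow estimate gives
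$$L(t)=(\tilde g+K(t)g)^TG(\tilde g+K(t)g).$$
Here $K$ is diagonal, with entries $k_i=(1-u_i)/\sqrt{s_i}$, and $k_i=0$ if $s_i=0$.

For $t\le1/2$, we have
$$k_i^2+\tfrac12(\tfrac12-t)(k_i^2)'\le\tfrac18,\qquad (k_i^2)'\le1-u_i^2,\qquad k_i^2\le\min(\tfrac18+u_i,\,N).\tag{S.1}$$
The first inequality is (3) with $\kappa=1$. The second follows from $(k_i^2)'=2u_i(1-u_i)$. For the third, Lemma 1(c) gives $k_i^2\le1/8$ if $u_i\le1$, and otherwise $k_i^2\le u_i-1\le s_i$.

In the commuting case, take $G$ diagonal and put $\omega_i=G_{ii}g_i^2$. In the general case, put $\omega_i=G_{ii}$. In both cases, define
$$\Omega=\sum_i\omega_i,\qquad\Phi=\sum_i\omega_ik_i^2,\qquad D=\sum_i\omega_iu_i^2,\qquad Y=L-\Phi-\tilde g^TG\tilde g .$$
Then $\mathbb E\Omega=d$, and $\mathbb EY(t)=0$ for each fixed $t$.

**Fluctuations.** We claim that, for any random time $\zeta\le1/2$ and event $A$,
$$\mathbb E\big[|Y'(\zeta)|1_A\big]\lesssim B_1\big(\mathbb E[D(\zeta)1_A]\big)^{1/2},\qquad \mathbb EY(\zeta)\lesssim B_2\big(d+\mathbb E\Phi(\zeta)\big)^{1/2}.\tag{S.2}$$
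In the commuting case, $B_1^2=\max_iG_{ii}s_i\le N$ and $B_2=1$. In the general case, $B_1=N$ and $B_2=\sqrt N$.

To prove this, write $K_0=K(1/2)$ and $J(t)=K_0-K(t)$. The diagonal entries of $J$ and of $K'={\rm diag}(\sqrt{s_i}\,u_i)$ are nonnegative and nonincreasing. Also, $J_{ii}^2\le1/4+2k_i^2$.

In the commuting case, $Y=2\sum_iG_{ii}k_ig_i\tilde g_i$. Given $g$, both $Y'$ and $Y-Y(1/2)$ are linear forms in $\tilde g$ with ordered coefficients. Their squared coefficient norms are at most $4B_1^2D$ and $\Omega+8\Phi$, respectively. Apply Lemma S.1 conditionally on $g$, and then Jensen's inequality.

In the general case, let $[\,\cdot\,]$ denote centering. Then
$$Y'/2=\tilde g^TGK'g+[g^TK_0GK'g]-[g^TJGK'g],$$
$$Y-Y(1/2)=-2\tilde g^TGJg-2[g^TK_0GJg]+[g^TJGJg].$$
Each of the six matrix paths is ordered entrywise. We have $\|K_0\|\le1$ and $\|J\|\le2\sqrt N$. Since $G^2\preceq G$, we also have $\|GK'\|_F^2\le ND$ and $\|GJ\|_F^2\le d/4+2\Phi$. Applying Lemma S.1 to each term proves (S.2).

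**The stopped error.** Take $\zeta=\min(\tau(L),1/2)$ and $A=\{\tau(L)<1/2\}$. Put
$$W=\mathbb E[|Y'(\zeta)|1_A],\qquad\Delta=\mathbb E[D(\zeta)1_A].$$
On $A$, we have $L'(\zeta)\ge0$, and hence $\Phi'(\zeta)\ge-|Y'(\zeta)|$. The second inequality in (S.1) then gives $\Delta\le d+W$, while (S.2) gives $W\lesssim B_1\sqrt\Delta$. Therefore
$$\Delta\lesssim d+B_1^2,\qquad W\lesssim B_1\sqrt d+B_1^2 .$$

Off $A$, we have $\Phi(\zeta)\le\Omega/8$. On $A$, the first inequality in (S.1) bounds $\Phi(\zeta)-\Omega/8$ by $|Y'(\zeta)|/4$, and the third bounds it by $\sqrt{\Omega D(\zeta)}$. So
$$\mathbb E\Phi(\zeta)\le\frac d8+\min(W,\sqrt{d\Delta})\le\frac d8+CB_1\sqrt d .$$
The last step uses $W$ when $B_1^2\le d$, and $\sqrt{d\Delta}$ otherwise. Finally,
$$\mathbb EL(\tau(L))\le\mathbb EL(\zeta)\le d+\mathbb E\Phi(\zeta)+CB_2\big(d+\mathbb E\Phi(\zeta)\big)^{1/2}.\tag{S.3}$$
Substituting $B_1$ and $B_2$ proves the cases $\theta=1/2$ and $\theta=1$.

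**Estimation.** Here $G_{ii}=(1+s_{\min})/(1+s_i)$, so $B_1^2\le1+s_{\min}$. The bound just proved therefore suffices whenever $s_{\min}$ is below a universal constant. For larger $s_{\min}$, use $k_i^2\le(1+u_i^2)/s_{\min}$ and $u_i(1/2)\le2$ to get
$$\mathbb E\Phi(\zeta)\le\frac{5d+\Delta}{s_{\min}}\lesssim\frac d{s_{\min}}+1 .$$
Thus $\mathbb E\Phi(\zeta)\le d/8+C$ once $s_{\min}$ exceeds a universal constant. Now apply (S.3) with $B_2=1$. ∎

### S.3 Proof of Theorem 6

**Part (a).** On $[0,1]$, the matrices $K$ and $K'$ are bounded in terms of $N$. Both $L-R$ and $L'-R'$ are centered Gaussian quadratic forms. Hence, for a constant $C(N)$ depending only on $N$,
$$\mathbb E\sup_{t\le1}|L-R|\le\mathbb E|L(0)-R(0)|+\int_0^1\mathbb E|L'-R'|\,dt\le C(N)\|G\|_F\le\frac{C(N)R^*}{\sqrt d}.\tag{S.4}$$

The proof of Theorem 3 with $\kappa=1$ gives a problem and times $t_1<t_S\le1$ such that
$$R(t_1)<R(t_S),\qquad\min_{t\le t_S}R(t)>(9/8-\epsilon)R^* .\tag{S.5}$$
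Any curve sufficiently close to $R/R^*$, uniformly on $[0,1]$, is therefore stopped before $t_S$, at a value above $9/8-\epsilon$. Multiplying both multiplicities by a growing integer leaves $R/R^*$ and $N$ unchanged, and sends $d\to\infty$. The result follows from (S.4).

**A slow block.** For parts (b) and (c), take $\sigma^2/n=1$. The coordinates of $\hat\Sigma^{1/2}(\hat\beta^{\rm gf}(t)-\beta_0)$ are $z_i-a_i(t)$, where
$$a_i(t)=\eta_ie^{-ts_i},\qquad\eta_i=\sqrt{s_i}\,b_i+z_i,$$
and the $b_i,z_i$ are independent standard normals.

Both examples contain $m$ coordinates with a common eigenvalue $s\ge256$. We mark the vectors of this block with a bar, and write $\ell(t)=\|\bar z-\bar a(t)\|^2$. Consider the event
$$\|\bar z\|\le2\sqrt m,\qquad\sqrt m/2\le\|\bar b\|\le2\sqrt m .$$
Its probability is positive for every $m$ and tends to 1, so it is bounded below uniformly. On this event, $\|\bar z\|\le\frac18\sqrt{sm}$ and $\frac38\sqrt{sm}\le\|\bar\eta\|\le\frac{17}8\sqrt{sm}$. Since $\ell'=2s\langle\bar a,\bar z-\bar a\rangle$, we obtain
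$$\ell'(t)\ge-10s^2m\ \text{ for all }t,\qquad\ell(t)\ge sm/40\ \text{ for }t\le1/(5s).\tag{S.6}$$
Below, $S=N-1$. The assumptions on $N$ ensure that $s\ge256$.

**Part (b), gradient flow.** Add one coordinate with eigenvalue $S$, and set $s=\sqrt{S/m}/20$. The matrix $G$ is diagonal with entries in $[1/2,1]$, so $d\asymp R^*\asymp m$.

Require also that $z_1\in[2,3]$ and $b_1\in[0,1]$. Then $2\le\eta_1\le4\sqrt S$. So $a_1=1$ at the time
$$\frac{\log\eta_1}{S}\le\frac4{\sqrt S}\le\frac1{5s}.$$
At that time, $L'\ge2S(z_1-1)-10s^2m>0$. By (S.6), $L(\tau(L))\ge sm/40$ with probability $\gtrsim1$. Thus $Q\gtrsim s\asymp\sqrt{N/d}$.

**Part (b), ridge.** The error is again $\|z-a\|^2$, now with $a_i=\eta_i/(1+ts_i)$. Its derivative is $2\sum_ih_ia_i(z_i-a_i)$, where $h_i=s_i/(1+ts_i)$. Write $\bar h\le h_1$ for the value on the slow block. It suffices to show that $\mathbb E\|a(\tau)\|^2\lesssim m$, where $\tau$ is the stopping time.

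If $\tau=\infty$, then $a=0$. Otherwise the derivative at $\tau$ is nonnegative. Since $2a_i(z_i-a_i)\le z_i^2-a_i^2$, this gives
$$h_1a_1^2+\bar h\|\bar a\|^2\le h_1\|z\|^2 .$$
In particular, $a_1^2\le\|z\|^2$. If $\tau\ge1/s$, then $h_1\le2\bar h$, so $\|\bar a\|^2\le2\|z\|^2$. If $\|\bar\eta\|\le4\|\bar z\|$, then $\|\bar a\|\le4\|z\|$.

In the remaining case, $\bar h\ge s/2$ and $\|\bar a\|\ge\|\bar\eta\|/2>2\|\bar z\|$. The stopping condition yields
$$h_1a_1(z_1-a_1)\ge\bar h\langle\bar a,\bar a-\bar z\rangle\ge s\|\bar\eta\|^2/16>0 .$$
So $a_1$ lies between $0$ and $z_1$. Since $h_1=Sa_1/\eta_1$, it follows that
$$|\eta_1|\le\frac{16S|z_1|^3}{s\|\bar\eta\|^2}.$$
Given all variables except $b_1$, the density of $\eta_1$ is at most $(2\pi S)^{-1/2}$. This case therefore has conditional probability at most $16\sqrt S|z_1|^3/(s\|\bar\eta\|^2)$. As $\|\bar a\|\le\|\bar\eta\|$, it contributes $\lesssim\sqrt S/s\lesssim m$ to $\mathbb E\|\bar a\|^2$.

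**Part (c).** Add two coordinates with eigenvalues $S$ and $S/2$, and set $s=S/(3\sqrt m)$. Let $\Sigma=\hat\Sigma^{1/2}M\hat\Sigma^{1/2}$, where $M$ is block diagonal, with a $2\times2$ block of ones followed by $I_m$. Then $\|G\|\in[1/2,2]$, $d\asymp R^*\asymp m$, and
$$L=(z_1-a_1+z_2-a_2)^2+\ell .$$
With $b'=b_2/\sqrt2$, the first term has derivative at zero equal to
$$-2S^2(b_1+b')\Big(b_1+\frac{b'}2+\frac{z_1+z_2/2}{\sqrt S}\Big).$$
The event $\{b_1+b'\ge1,\ b_1+b'/2\le-1,\ z_1\le0,\ z_2\le0\}$ has a fixed positive probability, and is independent of the slow block. On its intersection with the slow block's event, $L'(0)\ge2S^2-10s^2m>0$. Then $\tau(L)=0$, and (S.6) gives $Q\gtrsim s\asymp N/\sqrt d$. ∎

### S.4 Proof of Corollary 1

We use the following fact (Bai and Silverstein, 2010, Chapter 5). Let $Z_k$ be the $n\times k$ corner of the array, with $k/n\to\gamma'>0$. Almost surely, the largest eigenvalue of $Z_k^TZ_k/n$ tends to $(1+\sqrt{\gamma'})^2$. If $\gamma'<1$, the smallest tends to $(1-\sqrt{\gamma'})^2$.

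It follows that $N$ stays bounded almost surely, and that $d\ge{\rm tr}\,\Sigma/(N\|\Sigma\|)\to\infty$. Theorem 5 gives the upper bound.

For the lower bound, fix an in-sample example satisfying (S.5). Let $\Sigma$ be diagonal, with its first $\lfloor\delta p\rfloor$ entries equal to the example's two eigenvalues, in the same limiting proportions. Set the remaining entries to zero. By the fact above, $\limsup\|\hat\Sigma-\Sigma\|\le3\sqrt{\delta\gamma}\,\|\Sigma\|$ almost surely, whenever $\delta\gamma<1$.

After division by $(\sigma^2/n)\,{\rm tr}\,\Sigma$, both $R(t)$ and $R^*$ are Lipschitz in $\hat\Sigma$, in operator norm on bounded sets. This holds uniformly in $t\le1$ and in the dimension, and the normalized $R^*$ is at least $1/N$. So for small $\delta$, the curve $R/R^*$ eventually satisfies (S.5) with a fixed margin. We conclude by (S.4), as in part (a) of Theorem 6. ∎
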